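# Projection-based state denoising without rank or conditioning assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn ODE systems from data depend on accurate state estimates. Projection-based State Denoising (PSDN), introduced by Wentz and Doostan, projects $N$ noisy measurements onto $p$ integrated library functions that are evaluated at the same measurements. The known error bound assumes that the noise preserves the rank of the library and is small relative to its least singular value. The bound also grows with the reciprocal of that singular value. We remove both assumptions and this dependence. For any library and independent sub-Gaussian noise of level $\sigma$, the expected squared norm of the noise retained by PSDN is $O(\sigma^2p\log(eN/p))$, with an absolute constant. This order is attained by monomial libraries of every fixed degree $d\ge2$. For polynomial systems with Gaussian noise, we also bound the retained noise independently of $N$, which gives the relative error rate $N^{-1/2}$ even for rank-deficient libraries. In the full-rank case we find the exact limit of the mean squared error.

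## 1. Introduction

The governing equations of many physical and biological systems must be inferred from measured trajectories. A common strategy is to expand the dynamics in a library of candidate functions and estimate the coefficients by regression [1]. Since differentiation amplifies noise, the regression is often posed in integral form [2, 3]. Wentz and Doostan [4] used this form for denoising. Their method, PSDN, projects each measured state onto the integrated library and is the first step of the DSINDy algorithm.

The main theorem of [4] treats the noisy projection as a small perturbation of the noiseless one. Its bound therefore deteriorates when the library is poorly conditioned. The rank-deficient case, which occurs whenever a conserved quantity is a nonconstant polynomial in the monomial library, is left open there. We know of no later improvement of this theorem. Related work concerns the coefficients. Holte [5] studied the same bias-corrected regression and proved consistency for left-endpoint quadrature. Dattner and Klaassen [6] obtained root-$N$ rates for smoothed integral estimators under identifiability. The recent bounds of Reyes-Velazquez et al. [7] again involve reciprocals of least singular values.

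The difficulty is that the subspace is built from the noise being projected. When each row of a design matrix depends only on earlier noise, self-normalized martingale inequalities control a regularized projection [8, 9]. Without regularization, Chen et al. [10] showed that two such columns can already retain squared noise of order $N$. PSDN has no regularization. Moreover, trapezoidal quadrature makes each row depend on the current noise.

Our approach has two steps. First, we prove an exponential inequality for trapezoidal sums of arbitrary independent increments. It pairs a forward sum with a backward sum, in the spirit of the Lyons–Zheng decomposition [11]. Second, we make the inequality uniform over the random subspace by the method of mixtures [8, 9]. To avoid condition numbers, we take coordinates from a submatrix of maximal volume [12] and account for its selection as in sample compression [13].

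Sections 2 and 3 give the setting and recall the existing bound. Section 4 contains the new upper bound, a matching lower bound, and refinements for full-rank libraries. Section 5 discusses limitations.

## 2. Problem setup and notation

Let $X^*(t)=(u_1^*(t),\dots,u_m^*(t))$ be a trajectory on $[0,t_{end}]$, and let $\theta_1,\dots,\theta_p$ be basis functions. We observe $X^*(t_i)+\eta_i$ at the times $t_i=(i-1)\Delta t$, where $\Delta t=t_{end}/(N-1)$ and $N\ge\max\{p,2\}$.

We fix one state and omit its subscript. We assume that it is three times continuously differentiable and satisfies

$$\dot u^*(t)=F(X^*(t)),\qquad F=\sum_{j=1}^pc_j\theta_j .$$

Its measurement vector is $u=u^*+\epsilon\in\mathbb R^N$, where $\epsilon_i$ is the corresponding coordinate of $\eta_i$. The true library is $\Theta^*_{ij}=\theta_j(X^*(t_i))$. Its estimate is $\hat\Theta$, and $\Delta\Theta=\hat\Theta-\Theta^*$. We make the following assumptions.

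- **(A1)** The $\eta_i$ are independent, row $i$ of $\hat\Theta$ is a measurable function of $\eta_i$, and $\mathbb E[e^{s\epsilon_i}]\le e^{\sigma^2s^2/2}$ for all real $s$, where $\sigma>0$.
- **(A2)** The entries of $\hat\Theta$ have finite variances, and $\mathbb E[\hat\Theta]=\Theta^*$.

Assumption (A1) implies $\mathbb E[\epsilon_i]=0$ and $\mathbb V[\epsilon_i]\le\sigma^2$.

### 2.1. The monomial model

By the *monomial model* we mean the setting of [4]. Here $\eta_i\sim\mathcal N(0,\sigma^2I_m)$, and the basis consists of all $p=\binom{m+d}{d}$ monomials of total degree at most $d$. The matrix $\hat\Theta$ is obtained by adding lower-degree terms to each monomial to remove its bias. Both assumptions hold in this model.

The correction is an invertible change of basis. Hence the column space of $\hat\Theta$ consists of all polynomials of degree at most $d$, evaluated at the measurements.

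### 2.2. Further notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $s_j(\cdot)$ for the $j$th largest singular value, and $\|Y\|_{L^r}=(\mathbb E|Y|^r)^{1/r}$. The letter $C$, without a subscript, denotes an absolute constant that may change between occurrences. Throughout, $\delta\in(0,1)$.

Let $\nu_{\max}=\max_i\mathbb V[(\hat\Theta c)_i]$. Let $\kappa\ge1$ be the least number such that

$$\|(\Delta\Theta y)_i\|_{L^4}\le\kappa\,\|(\Delta\Theta y)_l\|_{L^2}\qquad\text{for all }y\in\mathbb R^p\text{ and all }i,l,\tag{1}$$

with $\kappa=\infty$ if there is none. This quantity is unchanged by a change of library basis. Finally, set

$$\Lambda=\min\{\log(eN/p),\ \log(ep\kappa)\}.$$

## 3. Overview of PSDN

Let $L$ be the $N\times N$ matrix with ones below the diagonal, $1/2$ on it, and zeros above it. Then $L+L^T=\mathbf 1\mathbf 1^T$. The trapezoidal integration matrix is $T=\Delta t\,(L-\frac12\mathbf 1e_1^T)$, and direct summation gives

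$$\|T\|_F^2=t_{end}^2/2,\qquad \operatorname{Tr}T=t_{end}/2.\tag{2}$$

Put $\hat\Phi=[\mathbf 1\ \ T\hat\Theta]$, $\Phi^*=[\mathbf 1\ \ T\Theta^*]$, $\Delta\Phi=\hat\Phi-\Phi^*$ and $\Psi^*=\Phi^*/\sqrt N$. Let $P$ and $P_*$ be the orthogonal projections onto the column spaces of $\hat\Phi$ and $\Phi^*$. The PSDN estimate is $Pu$, and the range of $P$ is

$$V=\operatorname{span}(\mathbf 1)+L\operatorname{col}(\hat\Theta).$$

Following [4], define

$$C_1=\frac{t_{end}^3}{12}\max_t\left|\frac{d^3u^*}{dt^3}\right|,\qquad C_2=t_{end}\|(\Psi^*)^\dagger\|\sum_{j=1}^p\varsigma_j,\qquad \varsigma_j^2=\max_i\mathbb V[\Delta\Theta_{ij}].$$

The quadrature error $e_q=u^*(0)\mathbf 1+T\Theta^*c-u^*$ satisfies $\|e_q\|\le C_1(N-1)^{-3/2}$ [4, Lemma B1]. After multiplication by $\|u^*\|$, the bound in [4, Theorem 1] reads

$$\mathbb E\|Pu-u^*\|\le\sigma\big(\sqrt{p+1}+C_2\big)+\frac{C_2\|u^*\|}{\sqrt N}+\frac{C_1}{(N-1)^{3/2}}.\tag{3}$$

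Its hypotheses are $\operatorname{rank}\hat\Phi=\operatorname{rank}\Phi^*$ and $\|(\Phi^*)^\dagger\|\|\Delta\Phi\|<1/4$. In the monomial model with $d\geq1$, the variable $\|\Delta\Phi\|$ is unbounded, so the second hypothesis fails with positive probability for every $N$.

## 4. Theoretical results

### 4.1. Splitting the error of PSDN

We begin by separating the noise that is retained from the signal that is lost. The latter can be bounded without comparing $P$ with $P_*$.

**Lemma 1.** *Assume (A1) and (A2), and let $z=T\Delta\Theta c+e_q$. Then*

$$\|Pu-u^*\|^2=\|P\epsilon\|^2+\|(I-P)z\|^2,\qquad \mathbb E\|z\|^2\le\frac{t_{end}^2}{2}\nu_{\max}+\frac{C_1^2}{(N-1)^3}.$$

*Proof.* The vector $u^*+z=u^*(0)\mathbf 1+T\hat\Theta c$ lies in $V$. Hence $Pu-u^*=P\epsilon+(I-P)z$, and the two summands are orthogonal. The entries of $\Delta\Theta c$ are independent and centered, so $\mathbb E\|z\|^2\le\nu_{\max}\|T\|_F^2+\|e_q\|^2$. Now apply (2). ∎

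### 4.2. An upper bound for libraries of any rank

**Theorem 1.** *Under (A1) and (A2), we have $\mathbb E\|P\epsilon\|^2\le C\sigma^2p\Lambda$, and*

$$\mathbb E\|Pu-u^*\|^2\le C\sigma^2p\,\min\Big\{\log\frac{eN}{p},\ \log(ep\kappa)\Big\}+\frac{t_{end}^2}{2}\nu_{\max}+\frac{C_1^2}{(N-1)^3}.\tag{4}$$

*In the monomial model, $\kappa\le3^{d/2}(1+R/\sigma)^d$, where $R$ is the Euclidean diameter of the trajectory.*

Neither hypothesis of (3) is needed, and no singular value of the library appears. The second term involves only the noise in the true right-hand side $F$, so unused library functions do not contribute to it. If $c$ is not unique, any valid choice may be used.

For a fixed trajectory in the monomial model, the right side of (4) is bounded in $N$. Unless the state vanishes identically, $\|u^*\|^2$ is of order $N$. The relative error is therefore $O(N^{-1/2})$ whatever the rank of $\Theta^*$.

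By Lemma 1, the task is to bound $\|P\epsilon\|$. We develop the tools in Section 4.2.1, apply them in Section 4.2.2, and complete the proof in Section 4.2.3.

#### 4.2.1. An exponential inequality for trapezoidal sums

In the next lemma, $x_i$ may depend on $\epsilon_i$ in any way and need not have any moments.

**Lemma 2.** *Let $(x_i,\epsilon_i)$, $1\le i\le N$, be independent pairs of real random variables with $\mathbb E[e^{s\epsilon_i}]\le e^{s^2/2}$ for all $s$. For deterministic $g,h\in\mathbb R^N$, let $v^+=g+Lx$ and $v^-=h-L^Tx$. Then*

$$\mathbb E\exp\Big(\tfrac16\langle v^++v^-,\epsilon\rangle-\|v^+\|^2-\|v^-\|^2\Big)\le1.\tag{5}$$

*Proof.* A deterministic shift of $x$ can be absorbed into $g$ and $h$. We may therefore assume that zero is a median of each $x_i$. Put

$$\alpha_i=g_i+\sum_{l<i}x_l,\qquad\beta_i=h_i-\sum_{l>i}x_l.$$

Then $v_i^+=\alpha_i+x_i/2$ and $v_i^-=\beta_i-x_i/2$. In particular, $x_i$ cancels from $v_i^++v_i^-=\alpha_i+\beta_i$.

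Let $\phi(a)=\max\{-1,\min\{a,1\}\}$ and $r(a)=a-\phi(a)$. Since $r$ is odd and 1-Lipschitz, $|r(\alpha_i)+r(\beta_i)|\le|v_i^++v_i^-|$. Since $r$ vanishes on $[-1,1]$, the inequality $ab\le a^2/4+b^2$ gives

$$\tfrac16\big(r(\alpha_i)+r(\beta_i)\big)\epsilon_i\le\tfrac12(v_i^+)^2+\tfrac12(v_i^-)^2+\tfrac1{36}\epsilon_i^2\big(1_{|\alpha_i|>1}+1_{|\beta_i|>1}\big).$$

The exponent in (5) is thus at most $\frac12\sum_iY_i^+(\alpha_i)+\frac12\sum_iY_i^-(\beta_i)$, where

$$Y_i^\pm(a)=\tfrac13\phi(a)\epsilon_i+\tfrac1{18}\epsilon_i^21_{|a|>1}-(a\pm x_i/2)^2 .$$

We claim that $\mathbb E\exp Y_i^\pm(a)\le1$ for each fixed $a$. By Cauchy–Schwarz,

$$\big(\mathbb E\exp Y_i^\pm(a)\big)^2\le\mathbb E\exp\Big(\tfrac23\phi(a)\epsilon_i+\tfrac19\epsilon_i^21_{|a|>1}\Big)\cdot\mathbb E\exp\big(-2(a\pm x_i/2)^2\big).$$

The median condition gives $|a\pm x_i/2|\ge|a|$ with probability at least $1/2$. So the second factor is at most

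$$\tfrac12\big(1+e^{-2a^2}\big)\le e^{-\min\{a^2,1\}/2}.$$

Here we used that $s\mapsto\log((1+e^{-2s})/2)$ is convex and decreasing, vanishes at $0$, and is below $-1/2$ at $1$. If $|a|\le1$, the first factor is at most $e^{2a^2/9}$. If $|a|>1$, it is at most $(9/7)^{1/2}e^{2/7}\le e^{3/7}$, by (A.1) in the appendix. This proves the claim.

Now $\alpha_i$ depends only on the pairs before $i$. Integrating out the pairs in the order $N,\dots,1$ gives $\mathbb E\exp\sum_iY_i^+(\alpha_i)\le1$. The opposite order gives $\mathbb E\exp\sum_iY_i^-(\beta_i)\le1$. Another application of Cauchy–Schwarz proves (5). ∎

The method of mixtures [8, 9] converts (5) into a bound for projections.

**Lemma 3.** *Let $B$ be a random $2N\times k$ matrix such that $(v^+,v^-)=Bb$ satisfies (5) for each fixed $b\in\mathbb R^k$. Fix $\gamma>0$. With probability at least $1-\delta$, the following implication holds. If*

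$$\text{every }v\in V\text{ has a }b\text{ with }Bb=(v,v)\text{ and }\|b\|^2\le\gamma\|v\|^2,\tag{6}$$

*then*

$$\|P\epsilon\|^2\le54\log\det(I+\gamma B^TB)+108\log(1/\delta).$$

*Proof.* Let $f(b)=\frac16\langle Bb,(\epsilon,\epsilon)\rangle-\|Bb\|^2-\|b\|^2/\gamma$. Integrate (5) against the density $(\pi\gamma)^{-k/2}e^{-\|b\|^2/\gamma}$ and complete the square. This gives

$$\mathbb E\big[\det(I+\gamma B^TB)^{-1/2}e^{\max f}\big]\le1 .$$

By Markov's inequality, $\max f\le\frac12\log\det(I+\gamma B^TB)+\log(1/\delta)$ with probability at least $1-\delta$. Under (6), the choice $v=P\epsilon/18$ gives

$$\max f\ge\tfrac13\langle v,\epsilon\rangle-3\|v\|^2=\|P\epsilon\|^2/108.\qquad∎$$

#### 4.2.2. Bounding the retained noise $\|P\epsilon\|$

We apply Lemma 3 in two coordinate systems. The first is selected from the data and requires no moments of the library.

**Lemma 4.** *Under (A1), with probability at least $1-\delta$,*

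$$\|P\epsilon\|^2\le C\sigma^2\big(p\log(eN/p)+\log(1/\delta)\big).$$

*Proof.* Replacing $\epsilon$ by $\epsilon/\sigma$, we take $\sigma=1$. Let $H=p\log(eN/p)$. Define $(Dv)_i=v_{i+1}-v_i$ and $Z=DL\hat\Theta$. Row $i$ of $Z$ is the average of rows $i$ and $i+1$ of $\hat\Theta$, and $Dv\in\operatorname{col}(Z)$ for all $v\in V$.

*Step 1: a fixed set of rows.* Fix $S\subset\{1,\dots,N-1\}$ with $|S|\le p$. There are at most $\sum_{r\le p}\binom Nr\le e^H$ such sets. Let $Z_S$ consist of the rows indexed by $S$, and put

$$J=S\cup(S+1)\cup\{1,N\},\qquad U=ZZ_S^\dagger ,$$

where $\dagger$ denotes the Moore–Penrose inverse. For $b=(a,y,a')\in\mathbb R^{|S|+2}$, define $Bb=(v^+,v^-)$ by

$$v_1^+=a,\qquad v_N^-=a',\qquad Dv^+=Dv^-=Uy .$$

With $x=\hat\Theta Z_S^\dagger y$, this means

$$v^+=(a-x_1/2)\mathbf 1+Lx,\qquad v^-=(a'+x_N/2)\mathbf 1-L^Tx .$$

Let $\epsilon^S$ be $\epsilon$ with its entries in $J$ set to zero. Condition on $(\eta_i)_{i\in J}$. Then $Z_S$, $x_1$ and $x_N$ are fixed, and the pairs $(x_i,\epsilon_i^S)$ are independent. Lemmas 2 and 3 therefore apply conditionally to $\epsilon^S$, and we take $\gamma=4$. In addition, (A.1) gives

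$$\mathbb E\exp(\|\epsilon-\epsilon^S\|^2/4)\le2^{|J|/2}\le2^{p+1}.$$

By a union bound, with probability at least $1-\delta$, every $S$ for which (6) holds satisfies

$$\begin{aligned}\|P\epsilon^S\|^2&\le54\log\det(I+4B^TB)+108H+108\log(2/\delta),\\ \|\epsilon-\epsilon^S\|^2&\le10H+4\log(2/\delta).\end{aligned}\tag{7}$$

*Step 2: choosing the rows.* The rest of the argument is deterministic. Let $r=\operatorname{rank}Z$, and let the columns of $U_0$ be a basis of $\operatorname{col}(Z)$. Choose $S$ of size $r$ to maximize $|\det(U_0)_S|$, with $S=\emptyset$ if $r=0$. Then $U=U_0(U_0)_S^{-1}$. Hence $U_S=I$, and every $r\times r$ minor of $U$ has absolute value at most one. By Cauchy–Binet,

$$\det(U^TU)\le\binom{N-1}{r}\le e^H.$$

For $v\in V$, take $b=(v_1,(Dv)_S,v_N)$. Since $Dv=U(Dv)_S$, we have $Bb=(v,v)$. Also $\|b\|^2\le v_1^2+\|Dv\|^2+v_N^2\le4\|v\|^2$. Thus (6) holds for this $S$.

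*Step 3: the determinant.* Write $B=K\tilde U$, where $\tilde U=\operatorname{diag}(1,U,1)$ and $K$ maps $(a,w,a')\in\mathbb R^{N+1}$ to the two vectors with entries

$$a+\sum_{l<i}w_l\qquad\text{and}\qquad a'-\sum_{l\ge i}w_l .$$

Up to signs, ordering and a zero column, each half of $K$ is the $N\times N$ triangular matrix of ones. By (A.2) and Weyl's inequality, $s_{2j-1}(K)^2\le2(N+1)^2/(2j-1)^2$. It follows that

$$1+4s_j(K)^2\le33(N+1)^2/j^2\qquad(1\le j\le N+1).$$

Since $\tilde U^T\tilde U\succeq I$, we have $I+4B^TB\preceq\tilde U^T(I+4K^TK)\tilde U$. Put $k=r+2\le3p$. Eigenvalue interlacing, $k!\ge(k/e)^k$ and $N+1\le 3N/2$ give

$$\det(I+4B^TB)\le\det(U^TU)\prod_{j=1}^k\big(1+4s_j(K)^2\big)\le e^H\Big(\frac{24N}{k}\Big)^{2k}\le e^H\Big(\frac{8N}{p}\Big)^{6p}\le e^{14H}.$$

Finally, $\|P\epsilon\|^2\le2\|P\epsilon^S\|^2+2\|\epsilon-\epsilon^S\|^2$. By (7), this is at most $1748H+224\log(2/\delta)$. ∎

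The second coordinate system normalizes the fluctuations of the library and removes the dependence on $N$.

**Lemma 5.** *Assume (A1), (A2) and $\kappa<\infty$. With probability at least $1-\delta$,*

$$\|P\epsilon\|^2\le C\sigma^2p\log(ep\kappa/\delta).$$

*Proof.* Take $\sigma=1$ and $n=\lceil24p^2\kappa^8/\delta\rceil$. If $N<4n$, the statement follows from Lemma 4. Assume $N\ge4n$.

Let $\Sigma$ be the covariance matrix of the first row of $\Delta\Theta$, and let $r$ be its rank. Choose $G\in\mathbb R^{p\times r}$ with $G^T\Sigma G=I$, and put $\Xi=\Delta\Theta G$. By (1), $\Delta\Theta$ annihilates $\ker\Sigma$ almost surely. Therefore

$$V\subset W+L\operatorname{col}(\Xi),\qquad W=\operatorname{col}(\Phi^*).$$

The rows of $\Xi$ are independent and centered. For every unit vector $y$, (1) also gives

$$\kappa^{-1}\le\|(\Xi y)_i\|_{L^2}\le\|(\Xi y)_i\|_{L^4}\le\kappa.\tag{8}$$

*Step 1: separation from $W$.* Let $A=L-\frac12\mathbf 1\mathbf 1^T$. Since $\mathbf 1\in W$, we have $(I-P_*)L=A-P_*A$. The matrix $P_*A$ has rank at most $p+1\le n$. By (A.3),

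$$s_n((I-P_*)L)\ge s_{2n}(A)\ge N/(8n).$$

Hence there is a deterministic orthogonal projection $\Pi$ of rank $n$ with $L^T(I-P_*)L\succeq(N/8n)^2\,\Pi$.

By (8), $\mathbb E[\Xi^T\Pi\Xi]\succeq n\kappa^{-2}I$. The $(j,k)$ entry of $\Xi^T\Pi\Xi$ equals

$$\sum_i\Pi_{ii}\Xi_{ij}\Xi_{ik}+\sum_{i<l}\Pi_{il}(\Xi_{ij}\Xi_{lk}+\Xi_{lj}\Xi_{ik}).$$

These summands are pairwise uncorrelated, so the variance of the entry is at most $2\kappa^4\|\Pi\|_F^2=2\kappa^4n$. Chebyshev's inequality in the Frobenius norm shows that $\Xi^T\Pi\Xi\succeq\frac12n\kappa^{-2}I$, except with probability at most $8p^2\kappa^8/n\le\delta/3$. On this event, for all $y$,

$$\|y\|^2\le128n\kappa^2\,\|(I-P_*)L\Xi y/N\|^2\le6n^2\,\|(I-P_*)L\Xi y/N\|^2.\tag{9}$$

Next, $\|L\|_F^2\le N^2/2$, so the left side below has mean at most $p\kappa^2$. Except with probability at most $\delta/3$,

$$\big(\|L\Xi\|_F^2+\|L^T\Xi\|_F^2\big)/N^2\le n.\tag{10}$$

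*Step 2: applying Lemma 3.* Give $W\times W\times\mathbb R^r$ orthonormal coordinates. Its dimension is at most $5p$. Define

$$B(w,w',y)=\big(w+L\Xi y/N,\ w'-L^T\Xi y/N\big).$$

Lemma 2 applies for each fixed $b=(w,w',y)$.

Suppose that (9) and (10) hold. Write $v\in V$ as $w+L\Xi y/N$ with $w\in W$, and set $w'=w+\mathbf 1\mathbf 1^T\Xi y/N\in W$. Then $Bb=(v,v)$, and

$$\|y\|^2\le6n^2\|v\|^2,\qquad\|w\|^2+\|w'\|^2\le4\|v\|^2+2n\|y\|^2 .$$

As $n\ge24$, condition (6) holds with $\gamma=n^4$. Also $\|B\|\le1+\sqrt n$, so $\log\det(I+n^4B^TB)\le30p\log n$. Lemma 3, with failure probability $\delta/3$, finishes the proof. ∎

#### 4.2.3. Proof of the upper bound

*Proof of Theorem 1.* Integrating the tail bounds of Lemmas 4 and 5 gives $\mathbb E\|P\epsilon\|^2\le C\sigma^2p\Lambda$. Lemma 1 then gives (4). The bound on $\kappa$ is proved in Lemma A1. ∎

**Remark 1.** The identity in Lemma 1 holds with $z=\hat\Phi b-u^*$ for any $b$. Thus (A1) alone implies

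$$\mathbb E\|Pu-u^*\|^2\le\inf_b\mathbb E\|\hat\Phi b-u^*\|^2+C\sigma^2p\log(eN/p).$$

This covers biased libraries and dynamics that lie outside the span of the basis.

### 4.3. A matching lower bound

A fixed projection of rank $p+1$ retains expected squared noise $\sigma^2(p+1)$. The next result shows that the additional logarithm in Theorem 1 cannot be removed.

**Theorem 2.** *Consider the monomial model with $d\ge2$, $m\ge3$, $N\ge p$ and any $\sigma,t_{end}>0$. There is a quadratic ODE system with first equation $\dot u_1=0$, and a solution with $u_1^*\equiv0$, such that*

$$\mathbb E\|Pu_1-u_1^*\|^2\ge\frac{11^{-d}}{25}\,\sigma^2p\log\frac{eN}{p}.$$

For this state, $\nu_{\max}=C_1=0$. Hence (4) is attained up to a factor that depends only on $d$. The system depends on $N$, as it must by the second bound in the minimum.

*Proof.* Let $\epsilon$ be the noise in the first state, so that the error is $P\epsilon$. For any random $v\in V$ with $0<\mathbb E\|v\|^2<\infty$, Cauchy–Schwarz gives

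$$\mathbb E\|P\epsilon\|^2\ge\frac{(\mathbb E\langle v,\epsilon\rangle)^2}{\mathbb E\|v\|^2}.\tag{11}$$

We construct a vector for which this ratio is large, and then approximate it within $V$.

Let $q=1+\lfloor(m-3)/(2d)\rfloor$ and $M=q^d$. Since $3+2d(q-1)\le m\le2dq+2$,

$$4M\le(1+m)(1+m/d)^{d-1}\le p\le\big(e(m+d)/d\big)^d\le11^dM.$$

Let $n=\lceil N/M\rceil\ge4$ and $k=\lfloor(n-1)/2\rfloor$. Relabel sample $i$ as $\tau=i-1-k$. For $0\le j<M$, block $j$ consists of the labels $jn+r$ with $-k\le r\le n-1-k$. We call $jn$ its center and $r$ the offset. These blocks cover the samples. Since $n\le N$ and $n\le5N/(4M)$, at least $\lfloor N/n\rfloor\ge2M/5$ of them are fully sampled.

Set $g_\tau=-\cot(\pi\tau/n)$ away from the centers, and $g_\tau=0$ at the centers. Away from the centers, let $x_\tau=g_\tau\epsilon_\tau$. At each sampled center, choose $x_\tau$ so that the sampled entries of its block sum to zero. Define

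$$v=Lx.\tag{12}$$

Then $v=\sum_\tau|g_\tau|\epsilon_\tau a_\tau$, where the sum runs over the samples that are not centers. The vector $a_\tau$ equals $1/2$ at $\tau$ and at the center of its block, equals $1$ strictly between them, and vanishes elsewhere. Entries beyond the last sample are omitted.

If $\tau$ has offset $r$, then $\|a_\tau\|^2\le|r|$ and $|rg_\tau|\le n/\pi$. Therefore

$$\mathbb E\langle v,\epsilon\rangle=\frac{\sigma^2}{2}\sum_\tau|g_\tau|,\qquad\mathbb E\|v\|^2\le\frac{\sigma^2n}{\pi}\sum_\tau|g_\tau|.$$

Each fully sampled block contributes to $\sum_\tau|g_\tau|$ the amount

$$2\sum_{r=1}^k\cot\frac{\pi r}{n}\ge2\int_1^{n/2}\cot\frac{\pi r}{n}\,dr\ge\frac{2n}{\pi}\log\frac n\pi .$$

Using $n\ge4N/p$ and $\log(4/\pi)>0.24$, we obtain

$$\frac{(\mathbb E\langle v,\epsilon\rangle)^2}{\mathbb E\|v\|^2}\ge\frac{\sigma^2M}{5}\log\frac n\pi\ge0.048\cdot11^{-d}\sigma^2p\log\frac{eN}{p}.$$

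By Lemma A2, $v$ is a mean-square limit of vectors that lie in the spaces $V$ of suitable quadratic systems. The ratio is continuous under this limit. Since $0.048>1/25$, the theorem follows from (11). ∎

### 4.4. The leading constant for full-rank libraries

When $\Phi^*$ has full rank, Theorem 1 also sharpens (3) and leads to the exact limiting error.

**Theorem 3.** *(a) Assume (A1) and (A2), and suppose that $\Phi^*$ has full column rank. Then*

$$\mathbb E\|Pu-u^*\|\le\sigma\big(\sqrt{p+1}+\chi C_2\big)+t_{end}\sqrt{\frac{\nu_{\max}}2}+\frac{C_1}{(N-1)^{3/2}},\tag{13}$$

*where*

$$\chi=\frac{5}{4\sqrt N}+\Big(\frac12\min\Big\{1,\frac{Cp\Lambda}{N}\Big\}\Big)^{1/2}.$$

*(b) In the monomial model, fix the trajectory, $\sigma$ and $t_{end}$. Suppose that the functions $\theta_j(X^*(t))$ are linearly independent on $[0,t_{end}]$. Let $\xi_0=1$ and $\xi_j(t)=\int_0^t\theta_j(X^*(s))\,ds$. Let $\omega(s)$ be the squared distance in $L^2[0,t_{end}]$ from $1_{[s,t_{end}]}$ to the span of $\xi_0,\dots,\xi_p$. Then*

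$$\lim_{N\to\infty}\mathbb E\|Pu-u^*\|^2=\sigma^2(p+1)+\int_0^{t_{end}}\nu(s)\,\omega(s)\,ds,\tag{14}$$

*where*

$$\nu(s)=\sum_{\alpha\ne0}\frac{\sigma^{2|\alpha|}}{\alpha!}\big(\partial^\alpha F(X^*(s))\big)^2.$$

To compare (13) with (3), note that $\chi<1$ for $N\ge19$, and that $\chi\to0$. Moreover, $\sqrt{\nu_{\max}}\le\|c\|\sum_j\varsigma_j$ and $\|c\|\le\|(\Phi^*)^\dagger\|\|u^*+e_q\|$. The middle term of (13) is thus at most $C_2\|u^*+e_q\|/\sqrt{2N}$. So (13) implies (3) whenever $N\ge19$ and $\|e_q\|\le0.4\|u^*\|$, with no hypothesis on the realized noise.

The integral in (14) is positive unless $F$ is constant. Indeed, a nonconstant polynomial has a nonzero constant derivative of some positive order, and a step function with an interior jump is not in the span of the continuous functions $\xi_j$. Thus PSDN stays strictly above the value $\sigma^2(p+1)$ attained in the limit when $\Phi^*$ is known. Such a gap was observed numerically in [4].

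*Proof.* (a) Let $G=((\Phi^*)^T\Phi^*)^{-1/2}$, $Q=\Phi^*G$ and $E=\Delta\Phi G$. The columns of $Q$ are orthonormal, and those of $Q+E$ span $V$. For any $w$, the norm of $(Q+E)^Tw=(Q+E)^TPw$ therefore lies between $(1-\|E\|)\|Pw\|$ and $(1+\|E\|)\|Pw\|$. The lower bound is trivial if $\|E\|\ge1$. Since $\|Q^Tw\|=\|P_*w\|$, we always have

$$\big|\,\|Pw\|-\|P_*w\|\,\big|\le\|E^Tw\|+\|E\|\,\|Pw\|.\tag{15}$$

By (2) and $\|G\|=\|(\Psi^*)^\dagger\|/\sqrt N$, we have $\mathbb E\|E\|^2\le C_2^2/(2N)$. If $x$ is column $j$ of $\Delta\Theta$, then

$$\epsilon^TTx=\sum_{l<i}T_{il}\epsilon_ix_l+\sum_iT_{ii}\epsilon_ix_i .$$

The terms of the first sum are centered and uncorrelated. Hence (2) gives $\mathbb E|\epsilon^TTx|\le(2^{-1/2}+2^{-1})\sigma\varsigma_jt_{end}$. Summing over $j$ yields $\mathbb E\|E^T\epsilon\|\le5\sigma C_2/(4\sqrt N)$.

Theorem 1 and $\|P\epsilon\|\le\|\epsilon\|$ give $\mathbb E\|P\epsilon\|^2\le\sigma^2\min\{N,Cp\Lambda\}$. By (15) and Cauchy–Schwarz,

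$$\mathbb E\big|\,\|P\epsilon\|-\|P_*\epsilon\|\,\big|\le\chi\sigma C_2.\tag{16}$$

Together with $\mathbb E\|P_*\epsilon\|\le\sigma\sqrt{p+1}$ and Lemma 1, this proves (13).

(b) The functions $\xi_j$ are linearly independent, and the entries of $\Phi^*$ equal $\xi_j(t_i)+o(1)$ uniformly. Hence $\Delta t\,(\Phi^*)^T\Phi^*$ converges to their invertible Gram matrix. Part (a) therefore applies for large $N$, and $C_2$ remains bounded.

By (16), $\|P\epsilon\|-\|P_*\epsilon\|\to0$ in $L^1$. By Lemmas 5 and A1, this difference is bounded in $L^4$, so it tends to zero in $L^2$. Thus $\mathbb E\|P\epsilon\|^2\to\sigma^2(p+1)$.

Next, (15) with $w=z$ gives

$$\big|\,\|(I-P)z\|^2-\|(I-P_*)z\|^2\,\big|\le4\|E\|\,\|z\|^2.$$

Independence gives $\mathbb E[(T\Delta\Theta c)_i^4]\le3\kappa^4\nu_{\max}^2(\sum_lT_{il}^2)^2$. By Minkowski's inequality and (2), $\mathbb E\|z\|^4$ is bounded. The expectation of the last display therefore tends to zero. By Lemma A1,

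$$\mathbb E\|(I-P_*)z\|^2=\sum_{l=1}^N\nu(t_l)\,\|(I-P_*)Te_l\|^2+o(1).$$

The term $l=1$ is $O(\Delta t)$. Uniformly for $l\ge2$,

$$\frac{\|Te_l\|^2}{\Delta t}=t_{end}-t_l+o(1),\qquad\big((\Phi^*)^TTe_l\big)_j=\int_{t_l}^{t_{end}}\xi_j(t)\,dt+o(1).$$

With the convergence of the Gram matrix, these give $\|(I-P_*)Te_l\|^2=\Delta t\,(\omega(t_l)+o(1))$. The resulting Riemann sum converges to the integral in (14), and Lemma 1 completes the proof. ∎

## 5. Discussion

Redundant or nearly redundant library functions can make the coefficients of an ODE impossible to identify. Our results show that they do not prevent PSDN from recovering the states. For monomial libraries of fixed degree $d\ge2$ in at least three states, the worst-case retained noise has order exactly $\sigma^2p\log(eN/p)$. For each fixed trajectory it stays bounded as the sampling is refined.

Several questions remain. The absolute constant in Theorem 1 is large, so (14) is better suited than (4) to setting the data-matching tolerance in DSINDy. Our lower bound loses a factor that is exponential in $d$, and it concerns PSDN rather than all estimators. We have not found the exact limiting error for rank-deficient libraries. Finally, the proofs use the independence of the library rows, so they do not cover the iterated projections of [4].

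## Appendix A. Supporting results and proofs

### A.1. Standard estimates

Suppose that $\mathbb E[e^{sY}]\le e^{s^2/2}$ for all $s$, and let $\zeta$ be an independent standard normal variable. For $0\le a<1$,

$$\mathbb E\,e^{sY+aY^2/2}=\mathbb E\,e^{(s+\sqrt a\zeta)Y}\le\mathbb E\,e^{(s+\sqrt a\zeta)^2/2}=\frac{e^{s^2/(2(1-a))}}{\sqrt{1-a}}.\tag{A.1}$$

Let $L_1$ be the $N\times N$ lower triangular matrix of ones. The Gram matrix of $L_1^{-1}$ is the second-difference matrix with one fixed end and one free end. Its eigenvalues are $4\sin^2\frac{(2j-1)\pi}{4N+2}$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$,

$$s_j(L_1)\le\frac{N+1}{2j-1}.\tag{A.2}$$

The matrix $A=L-\frac12\mathbf 1\mathbf 1^T$ is skew-symmetric. If $w^N=-1$, then $(w^l)_{l=1}^N$ is an eigenvector with eigenvalue $(w+1)/(2(w-1))$. The singular values of $A$ are thus the numbers $\frac12|\cot\frac{(2j-1)\pi}{2N}|$, $1\le j\le N$. For $n\le N/4$, the first $n$ and the last $n$ indices give

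$$s_{2n}(A)\ge\tfrac12\cot(n\pi/N)\ge N/(8n).\tag{A.3}$$

### A.2. Fluctuations of the monomial library

**Lemma A1.** *In the monomial model, $\kappa\le3^{d/2}(1+R/\sigma)^d$ and $\mathbb V[(\hat\Theta c)_i]=\nu(t_i)$.*

*Proof.* Norms are taken with respect to $\zeta\sim\mathcal N(0,I_m)$. Let $f$ be a polynomial of degree at most $d$. Its Hermite expansion gives $\|h\cdot\nabla f\|_{L^2}\le\sqrt d\,\|h\|\,\|f\|_{L^2}$. Iterating this in Taylor's formula,

$$\|f(\cdot+h)\|_{L^2}\le\sum_{j=0}^d\frac{\|h\|^j}{j!}\sqrt{\frac{d!}{(d-j)!}}\,\|f\|_{L^2}\le(1+\|h\|)^d\|f\|_{L^2}.$$

Write $(\Delta\Theta y)_l=f(\eta_l/\sigma)$. Then $(\Delta\Theta y)_i$ has the law of $f(\zeta+h)-\mathbb Ef(\zeta+h)$, where $h=(X^*(t_i)-X^*(t_l))/\sigma$. Centering does not increase the $L^2$ norm. By Gaussian hypercontractivity [14, Chapter 5], the $L^4$ norm of a polynomial of degree at most $d$ is at most $3^{d/2}$ times its $L^2$ norm. This proves the bound on $\kappa$.

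Let $\hat F$ be the bias-corrected version of $F$, so that $\mathbb E\hat F(x+\sigma\zeta)=F(x)$ for all $x$. Gaussian integration by parts gives

$$\mathbb E[\hat F(x+\sigma\zeta)\,\mathrm{He}_\alpha(\zeta)]=\sigma^{|\alpha|}\partial^\alpha F(x).$$

The Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal with squared norms $\alpha!$, so Parseval's identity gives the variance formula. ∎

### A.3. Quadratic systems for the lower bound

**Lemma A2.** *In the setting of the proof of Theorem 2, there are quadratic systems with $\dot u_1=0$ and $u_1^*\equiv0$ whose spaces $V$ contain random vectors arbitrarily close in mean square to the vector (12).*

*Proof.* Regard $\tau=t/\Delta t-k$ as a continuous variable. For $0<\rho<1$, define

$$z_a(\tau)=\Big(1-\rho\,e^{2\pi\mathrm i(\tau-an)/(qn)}\Big)^{-1},\qquad y_{s,b}(\tau)=e^{2\pi\mathrm i\,bq^s\tau/(Mn)},$$

where $0\le a<q$, $0\le s\le d-2$ and $1\le b<q$. Each $y_{s,b}$ solves a linear ODE, and

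$$\frac{dz_a}{d\tau}=\frac{2\pi\mathrm i}{qn}(z_a^2-z_a).$$

Let $X_\rho$ consist of a zero first coordinate followed by the real and imaginary parts of these functions. This uses $3+2d(q-1)\le m$ coordinates, and we set any others to zero. For every $\lambda>0$, the trajectory $X^*=\lambda X_\rho$ solves a real quadratic system.

A geometric series shows that $q^{-1}\sum_az_a=(1-\rho^qe^{2\pi\mathrm i\tau/n})^{-1}$, which is real at the centers. Hence, at every integer $\tau$,

$$f(X_\rho):=-\frac2q\sum_a\operatorname{Im}z_a\longrightarrow g_\tau\qquad(\rho\to1).$$

The function $f$ is linear in the states. For a sampled center $jn$, take $a\equiv j\pmod q$ and set

$$h_{\rho,j}(X_\rho):=\operatorname{Re}\Big[(1-\rho)z_a\;q^{1-d}\sum_{\mu=0}^{q^{d-1}-1}e^{2\pi\mathrm i\mu(\tau-jn)/(Mn)}\Big].$$

Writing $\mu$ in base $q$ expresses each exponential as a constant times a product of at most $d-1$ of the $y_{s,b}$. Thus $h_{\rho,j}$ is a polynomial of degree at most $d$ in the states.

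At integer $\tau$, the factor $(1-\rho)z_a$ tends to the indicator of $\tau\equiv jn\pmod{qn}$. On that set, the normalized sum is the indicator of $\tau\equiv jn\pmod{Mn}$. Since $N\le Mn$, the sampled values of $h_{\rho,j}$ tend to the unit vector at the center $jn$.

Let $Y_\tau=X_\rho(\tau)+\eta_\tau/\lambda$ be the measurement divided by $\lambda$. The measured first state is $\epsilon_\tau$. Since $d\ge2$, the vector

$$x'_\tau=\epsilon_\tau f(Y_\tau)+\sum_jx_{jn}\,h_{\rho,j}(Y_\tau),$$

with the sum over the sampled centers, belongs to $\operatorname{col}(\hat\Theta)$ for every realization of the noise. Hence $Lx'\in V$.

Let $\lambda\to\infty$ and then $\rho\to1$. The entries of $x'$ are polynomials of bounded degree in the Gaussian noise, and their coefficients converge to those of $x$. Therefore $Lx'\to v$ in mean square. ∎
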